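# Learning Learning Algorithms Without Within-Task Complexity or Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for meta-learning contain a within-task term that does not shrink as more tasks are observed. It grows with the complexity of the learning algorithm and decays only polynomially in the number $m$ of examples per task. Holding out examples avoids the term, but the guarantee then concerns an algorithm trained on less data.

We show that neither price has to be paid when the tasks are binary classification problems with a common, unknown input distribution. We prove PAC-Bayesian bounds that hold for all learning algorithms and whose non-vanishing term is exponentially small in $m$. For a finite set $\mathcal A$ of algorithms and $n$ tasks, they give excess risk $O(\sqrt{\log|\mathcal A|\log n/n})+e^{-\Omega(m)}$. This is minimax optimal up to the factor $\sqrt{\log n}$ and constants. The guarantees extend to future tasks that are larger than every training task, by an optimal $\Theta(\min\{m,\log(n/\log|\mathcal A|)\})$ examples.

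## 1 Introduction

A meta-learner observes many small learning tasks and uses them to decide how the next one should be solved. In the formulation of Zakerinia, Behjati and Lampert (2024), it selects a *learning algorithm* from an arbitrary set. That set may contain fine-tuning procedures, learned optimizers, hypernetworks, or any other maps from datasets to models.

Evaluating an algorithm poses a difficulty that evaluating a model does not. To observe the loss of an algorithm trained on $m$ examples, one needs $m+1$ examples from one task. If each training task has only $m$, the quantity to be minimized is never observed, however many tasks there are.

*Meta-learning theory* has two responses. The first reuses the training examples and pays for this with a within-task complexity term. That term is vacuous for many algorithms of interest. The second holds out validation examples, and so certifies the algorithm only at a smaller sample size. The difference can matter: a single example can change the best achievable risk by a constant, even for large $m$.

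**Our main contribution is a PAC-Bayesian bound that certifies every learning algorithm at its full sample size, with no within-task complexity term.** It applies whenever the labels are binary and the tasks share their input distribution. Nothing is assumed about that distribution, the labeling functions, or the noise. In place of the training loss we use a new estimator, whose bias is exponentially small in $m$ for all algorithms.

The same method certifies algorithms on future tasks that have more examples than any training task. We determine how many more, up to a constant factor, and we prove lower bounds for both the vanishing and the non-vanishing term.

## 2 Background

We use the setting of Baxter (2000). A *task* is a distribution $D$ on $\mathcal Z=\mathcal X\times\{\pm1\}$, and an *environment* $\tau$ is a distribution over tasks. The meta-learner receives datasets $S_i\sim D_i^m$, where $D_1,\dots,D_n$ are drawn independently from $\tau$.

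We say that $\tau$ has **shared inputs** if all its tasks have the same marginal $\mu$ on $\mathcal X$. The meta-learner does not know $\mu$. The linear classification benchmark of Zakerinia et al. (2024) is of this type.

Let $\mathcal F$ be a set of models and $\ell:\mathcal Z\times\mathcal F\to[0,1]$ a loss. A *learning algorithm* $A$ maps a dataset to a distribution over $\mathcal F$, to which we extend $\ell$ by averaging. All maps are assumed to be jointly measurable.

Future tasks have $m'=m+r-1$ training examples, where $r\ge1$. Thus $r$ is the number of labels that a training task lacks for one evaluation, and $r=1$ is the standard case $m'=m$. The risk of an algorithm is
$$\mathcal R(A)=\mathbb E_{D\sim\tau}\,\mathbb E_{S\sim D^{m'}}\,\mathbb E_{z\sim D}\,\ell(z,A(S)).\tag{1}$$
The *excess risk* of an algorithm relative to a set $\mathcal A$ is its risk minus $\inf_{A\in\mathcal A}\mathcal R(A)$.

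### 2.1 PAC-Bayesian Meta-Learning

Pentina and Lampert (2014) proved PAC-Bayesian bounds for learning a prior over models. Amit and Meir (2018) and Rothfuss et al. (2021) developed these into practical methods.

Zakerinia et al. (2024) replaced priors by arbitrary algorithms. For $m'=m$, a meta-prior $\pi$ and a meta-posterior $\rho$ over algorithms, they bound the gap between risk and training loss by
$$\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}{\delta}}{2n}}+\mathbb E_{A\sim\rho}\sqrt{\frac{C(A)+\log\frac{8mn}{\delta}+1}{2mn}}.\tag{2}$$
Here $C(A)$ contains the sum $\sum_i\mathrm{KL}(A(S_i)\|P)$ for a learned prior $P$. If the average divergence per task is $K$, the second term tends to $\sqrt{K/(2m)}$ as $n\to\infty$.

Fast-rate bounds improve this to order $K/m$ under small training error or a Bernstein condition (Guan and Lu, 2022; Riou et al., 2023; Zakerinia and Lampert, 2025). Other bounds replace it by a stability coefficient (Maurer, 2005; Farid and Majumdar, 2021). **In all these results, the non-vanishing term is small only if the algorithm is simple or stable.**

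Aliakbarpour et al. (2024) and Alon et al. (2024) show that boundedly many examples per task can suffice to select a hypothesis class. They assume realizability for this, and they measure the best model in the class rather than the risk (1).

### 2.2 Estimating the Risk of an Algorithm

Validation data removes the need for simplicity (see, e.g., Nguyen et al., 2022), but changes the sample size. Consider a uniformly random parity function on $\mathbb F_2^m$ with uniform inputs. The Bayes risk with $j$ examples is $\frac12(1-\mathbb E\,2^{\mathrm{rank}_j-m})$, where $\mathrm{rank}_j$ is the rank of the inputs. Since $m$ inputs are linearly independent with probability above $0.28$, the risk drops by more than $0.07$ between $j=m-1$ and $j=m$.

The same example rules out a general solution by *sample amplification*, which simulates an additional example (Axelrod et al., 2020). Feldman et al. (2026) use amplification to estimate data-dependent probabilities. Luo and Barber (2024) show that black-box evaluation of an algorithm requires much more data than training it. Our question is whether any number of *separate* small datasets can supply that data.

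For a single input point, this is the binomial empirical Bayes problem. Robbins (1956) observed that its Bayes rule requires one moment more than the data identifies. Bogdanov et al. (2019) and Williamson (2021) used Chebyshev approximation to show that additional coordinates reveal very little about *symmetric* distributions on bit strings with equal low-order marginals. We need a statement of this kind for arbitrary distributions over labelings, together with an estimator of small variance.

| Symbol | Meaning |
|---|---|
| $n$, $m$ | number and size of the training tasks |
| $m'=m+r-1$ | size of future tasks |
| $\pi$, $\rho$ | meta-prior and meta-posterior over algorithms |
| $s$ | block size of the estimator |
| $V$, $\beta$ | its second-moment and bias parameters |

## 3 Main Results

Our estimator $\widehat{\mathcal R}(A)\in[0,1]$ is computed from $S_1,\dots,S_n$, auxiliary randomness, and finitely many evaluations of the loss of $A$. It has one parameter $s$, which trades bias against variance. Probabilities below include the auxiliary randomness, and $n\ge3$ throughout.

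**Theorem 3.1.** *Let $r\ge1$, and let $s$ be even with $200r\le s\le m+r$. Put*
$$B=\sum_{j<r}\binom sj,\qquad V=36B\binom sr,\qquad \beta=6\sqrt B\,e^{-s/200}.\tag{3}$$
*There is an estimator $\widehat{\mathcal R}$ with the following property. For every environment with shared inputs, every meta-prior $\pi$ over any set of algorithms, and every $\delta\in(0,1)$, with probability at least $1-\delta$ all meta-posteriors $\rho$ satisfy*
$$\mathbb E_{A\sim\rho}\big|\mathcal R(A)-\widehat{\mathcal R}(A)\big|\le 24\sqrt{\frac{V\big(\mathrm{KL}(\rho\|\pi)+\log\frac5\delta\big)}{n}}+\frac{20Vs}{n}+\beta.\tag{4}$$

In the standard case $m'=m$, the parameters are $V=36s$ and $\beta=6e^{-s/200}$. Our second theorem reduces the non-vanishing term further in this case.

**Theorem 3.2.** *Let $m'=m$ and $2\le s\le m+1$. There is an estimator for which the conclusion of Theorem 3.1 holds with $V=10\cdot2^s$ and $\beta=2^{-s/2}$.*

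Minimizing the estimator gives a meta-learner.

**Corollary 3.3.** *There is an absolute constant $C$ such that the following holds for every finite set $\mathcal A$ with $|\mathcal A|\ge2$. For a suitable $s$, a minimizer of $\widehat{\mathcal R}$ over $\mathcal A$ has each guarantee below with probability at least $1-\delta$, in every environment with shared inputs.*

*(a) If $m'=m$, its excess risk is at most*
$$C\sqrt{\frac{\log(|\mathcal A|/\delta)\log n}{n}}+Ce^{-m/200}.$$

*(b) For any $r\ge1$ and $\varepsilon\le\frac12$, its excess risk is at most $\varepsilon$, provided that*
$$m\ge C\big(r+\log\tfrac1\varepsilon\big)\qquad\text{and}\qquad n\ge C^r\varepsilon^{-3}\log(|\mathcal A|/\delta).$$

The lower bounds apply even to meta-learners that output algorithms outside $\mathcal A$.

**Theorem 3.4.** *In each case below there are a finite input space and a set $\mathcal A$ for which, under the zero-one loss, every meta-learner has at least the stated expected excess risk in some environment with shared inputs.*

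*(a) For all $m,r,n,K\ge1$: excess risk $\frac1{200}\min\{1,\sqrt{2^rK/n}\}$, with $|\mathcal A|\le2^K$.*

*(b) For $m'=m$ and all $n$: excess risk $e^{-(m+1)}$, with $|\mathcal A|=2$.*

*(c) For $m'\ge40m$ and all $n$: excess risk $\frac14$, with $|\mathcal A|\le2^{4m'}$.*

Section 4 outlines the proofs, and Appendix A gives them in full.

### 3.1 Discussion

**Complexity terms.** The only complexity in (4) is $\mathrm{KL}(\rho\|\pi)$, the cost of choosing an algorithm. The bound involves no prior over models and no hyper-posterior. It therefore covers deterministic hypernetworks, in-context learners and interpolating methods, for which (2) is typically vacuous.

**Difference between the theorems.** With $s$ of order $\log n$, Theorem 3.1 nearly attains the rate $\sqrt{\mathrm{KL}(\rho\|\pi)/n}$ that an additional validation example in every task would give. Theorem 3.2 needs more tasks, but its limit is already small for small tasks. At $m=20$, the limit $2^{-(m+1)/2}$ is below $0.001$. The limit of (2) exceeds $0.15$ even for $K=1$.

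**Optimality.** For $m'=m$, Theorems 3.2 and 3.4(b) place the worst-case excess risk with unlimited tasks between $e^{-(m+1)}$ and $2^{-(m-1)/2}$.

For a small fixed $\varepsilon$, Corollary 3.3(b) allows $m'-m$ to be of order $\min\{m,\log(n/\log|\mathcal A|)\}$. Parts (c) and (a) of Theorem 3.4 show that neither argument of the minimum can be improved in order. Within this range, each additional example costs a constant factor in the number of tasks.

**Comparison with previous works.** The within-task term of (2) cannot simply be deleted, because an algorithm can memorize its training data. Our results show that, with shared inputs and binary labels, this is a limitation of the training loss as a statistic. The training data determines the risk of every algorithm far more accurately.

The proof also removes the symmetry assumption of Bogdanov et al. (2019) for randomly sampled coordinates near the threshold. Suppose two arbitrary distributions on $\{\pm1\}^N$ have the same marginals on every $m$ coordinates, and $s=m+r\ge2000r$ is even. By Lemma 4.3, no test that sees $m+r$ independent uniformly chosen coordinates has advantage above $2\beta\le12e^{-m/400}$.

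**Assumptions and limitations.** Some restriction on the environment is necessary, by the classical secret-sharing scheme of Shamir (1979). Let the labels be values of a random polynomial of degree $m$ over a large field, with a fixed leading coefficient. Datasets of size $m$ reveal nothing about this coefficient. An algorithm that knows it predicts perfectly from $m$ distinct inputs.

Our results are statistical. The estimator takes exponential time, and the constants in its vanishing terms are too large for practical certificates.

## 4 Proof Sketch

The proof reduces to a finite problem about erased labels. Let $x$ be uniform on $[N]^s$, and let $J$ be an independent uniform $r$-element subset of $[s]$. For a labeling $h\in\{\pm1\}^N$, write $h(x)=(h(x_1),\dots,h(x_s))$.

**Definition 4.1.** A pair $(V,\beta)$ with $V\ge1$ is *achievable for $(s,r)$* if the following holds for every $N$ and every $c:[N]^s\times\{\pm1\}^s\to[0,1]$. There is a function $g(x,y,J)$ that does not depend on the labels $y_J$, has $|g|\le V$, and satisfies for all $h$
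$$\mathbb E\,g(x,h(x),J)^2\le V,\qquad \big|\mathbb E\,g(x,h(x),J)-\mathbb E\,c(x,h(x))\big|\le\beta.$$

**Part I.** We complete each dataset with $r$ unlabeled inputs from another task. We then hide $s$ of its inputs in a shuffled pool, which stands in for the unknown $\mu$. A martingale argument gives the following lemma.

**Lemma 4.2.** *Let $r\le m$ and $r\le s\le m+r$. If $(V,\beta)$ is achievable for $(s,r)$, then some estimator satisfies (4).*

**Part II.** The main step is the following.

**Lemma 4.3.** *For even $s\ge200r$, the pair in (3) is achievable for $(s,r)$.*

Consider $r=1$, and expand $c$ as a polynomial in the labels. Every monomial except one omits a label and can be estimated without bias. The exception is the full parity $b(x)y_1\cdots y_s$.

The parities of two labelings $h,h'$ have correlation $\langle h,h'\rangle^s$. This is exponentially small unless $h'$ is close to $\pm h$. Hence the parity term has a non-negligible mean only for labelings near a short list, which is determined by the algorithm.

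Far from the list, we drop the term. Near a member of the list, the observed labels lie in a known small Hamming ball with high probability. We can then change $c$ *outside* that ball so as to cancel its parity coefficient, while hardly changing its mean. One half of the examples chooses between the two cases, and the other half carries out the cancellation.

Theorem 3.1 follows from the two lemmas. For Theorem 3.2 we treat the parity term differently, by approximating $\langle h,h'\rangle^s$ with a polynomial of lower degree.

## 5 Conclusion

For binary classification with shared inputs, learning algorithms can be certified and selected at their full sample size without any restriction on their complexity. The error that remains with unlimited tasks is $e^{-\Theta(m)}$. The guarantees reach $\Theta(\min\{m,\log(n/\log|\mathcal A|)\})$ examples beyond the size of the training tasks.

We have not determined whether the factor $\sqrt{\log n}$ is needed, whether efficient estimators exist, or whether the results extend to every fixed number of labels.

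## Appendix A: Proofs

For $T\subseteq[s]$, write $\chi_T(y)=\prod_{i\in T}y_i$ and $\chi=\chi_{[s]}$. The Fourier coefficients of $\phi:\{\pm1\}^s\to\mathbb R$ are $\hat\phi(T)=\mathbb E_y\,\phi(y)\chi_T(y)$. Inner products and norms of functions refer to the uniform probability measure.

### A.1 Proof of Theorem 3.1

#### Part I: Proof of Lemma 4.2

**The estimator.** For a given table $c$, the admissible functions $g$ of Definition 4.1 form a nonempty compact convex set. We use the one of smallest norm. It is a semialgebraic, hence measurable, function of $c$.

Let $n_0=\lfloor n/3\rfloor\ge n/5$. For $i\le n_0$, let the *context* $C_i$ consist of the first $m+r-s$ examples of $S_i$. Draw a uniform $r$-element set $J_i\subseteq[s]$. Form a *block* $X_i\in\mathcal X^s$ by placing the other $s-r$ inputs of $S_i$ outside $J_i$, and $r$ inputs of $S_{n_0+i}$ on $J_i$.

Let $Y_i$ be the labels of the block. Outside $J_i$ they are observed. On $J_i$ we draw them from $D_i(\cdot\mid x)$, for the analysis only.

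Shuffle the inputs of all blocks, together with the $mn_0$ inputs of $S_{2n_0+1},\dots,S_{3n_0}$, into a list $U_1$. Let $U_i$ be what remains after deleting the blocks $X_1,\dots,X_{i-1}$. Its length is $N_i\ge mn_0$. Let $I_i\in[N_i]^s$ give the positions of $X_i$ in $U_i$.

For $x\in[N_i]^s$ and $y\in\{\pm1\}^s$, append the examples $(U_i[x_j],y_j)_{j\le s}$ to $C_i$. This gives $m'+1$ examples. Let $c_i(x,y)$ be the loss of $A$ on the last one after training on the others. Let $g_i$ be the function associated with $c_i$, and put
$$G_i=g_i(I_i,Y_i,J_i),\qquad L_i=c_i(I_i,Y_i).$$
The value $G_i$ uses only observed labels. We define $\widehat{\mathcal R}(A)$ as the average of $G_1,\dots,G_{n_0}$, clipped to $[0,1]$.

**Conditional moments.** Because the inputs are shared, $(C_i,X_i,Y_i)$ is a sample of size $m'+1$ from $D_i$. Hence the $L_i$ are i.i.d. with mean $\mathcal R(A)$. For the same reason, $U_1$ has i.i.d. entries and is independent of the shuffling permutation and of all $(D_i,C_i,J_i)$.

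Let $\mathcal G_{i-1}$ be generated by $U_1$ and $(D_j,C_j,I_j,Y_j,J_j)_{j<i}$. Condition on $\mathcal G_{i-1}$, $D_i$ and $C_i$. Then $c_i$ and $g_i$ are fixed, $I_i$ is uniform among tuples with distinct entries, and $J_i$ is independent and uniform.

We can generate $Y_i$ by first labeling all entries of $U_i$ independently according to $D_i$, which gives some $h\in\{\pm1\}^{N_i}$, and then setting $Y_i=h(I_i)$. Given $h$, this is the experiment of Definition 4.1, conditioned on $x$ having distinct entries.

A repeated entry has probability at most $s^2/(2N_i)\le\eta:=s/n_0$, since $s\le2m$. We may assume $\eta\le\frac12$, as (4) is trivial otherwise. For $\xi_i=G_i-L_i$ we have $|\xi_i|\le2V$, and therefore
$$\big|\mathbb E[\xi_i\mid\mathcal G_{i-1}]\big|\le\beta':=\beta+4V\eta,\qquad \mathbb E[\xi_i^2\mid\mathcal G_{i-1}]\le\frac{2V}{1-\eta}+2\le6V.$$

**Concentration.** We use Freedman's (1975) inequality. If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $\sigma^2$, then their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2\sigma^2+2ab/3))$.

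For $0<t\le1$, apply this to the conditionally centered $\xi_i$ with $b=4V$, $\sigma^2=6Vn_0$ and $a=n_0t/2$. Apply Hoeffding's inequality to the $L_i$ with the same $a$. Then $\Delta(A)=(|\widehat{\mathcal R}(A)-\mathcal R(A)|-\beta')_+$ satisfies
$$\mathbb P(\Delta(A)>t)\le4e^{-n_0t^2/(54V)}.$$
This also holds for $t>1$, because $\Delta(A)\le1$. Integrating the tail gives $\mathbb E\,e^{\lambda\Delta(A)^2}\le5$ for $\lambda=n_0/(108V)$.

By Fubini's theorem and Markov's inequality, $\mathbb E_{A\sim\pi}e^{\lambda\Delta(A)^2}\le5/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the change of measure inequality give, for all $\rho$,
$$\lambda\big(\mathbb E_{A\sim\rho}\Delta(A)\big)^2\le\mathrm{KL}(\rho\|\pi)+\log\tfrac5\delta.$$
Substituting $n_0\ge n/5$ yields (4). ∎

#### Part II: Proof of Lemma 4.3

We first show that functions of low degree can be estimated without bias.

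**Lemma A.1.** *Let $\phi:\{\pm1\}^s\to[-b,b]$ have degree at most $s-r$. There are functions $g_J$, for $|J|=r$, such that $g_J$ does not depend on $y_J$ and, for every $y$,*
$$\mathbb E_J\,g_J(y)=\phi(y),\qquad\mathbb E_J\,g_J(y)^2\le4b^2\binom sr,\qquad|g_J(y)|\le2b\binom sr.$$

*Proof.* The function $\psi=\chi\phi$ has $\hat\psi(T)=0$ for $|T|<r$. Extend it multilinearly, and let $\partial_J$ be the mixed derivative in the variables $J$. Define
$$v_J(y)=r\int_0^1(1-t)^{r-1}(\partial_J\psi)(ty)\,dt=\sum_{T\supseteq J}\binom{|T|}{r}^{-1}\hat\psi(T)\chi_{T\setminus J}(y).$$
Then $\sum_J\chi_Jv_J=\psi$. Hence $g_J=\binom sr\chi_{[s]\setminus J}\,v_J$ does not depend on $y_J$ and averages to $\phi$.

Fix $t<1$, and let $Y$ have independent $\pm1$ entries with mean $ty$. The functions $\prod_{i\in J}\big((Y_i-ty_i)/\sqrt{1-t^2}\big)$ are orthonormal. Their inner products with $\psi(Y)$ are $(1-t^2)^{r/2}(\partial_J\psi)(ty)$. By Bessel's inequality,
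$$\sum_J(\partial_J\psi)(ty)^2\le b^2(1-t)^{-r}.$$
Minkowski's inequality now gives
$$\Big(\sum_Jv_J(y)^2\Big)^{1/2}\le br\int_0^1(1-t)^{r/2-1}dt=2b,$$
which implies both remaining bounds. ∎

Next we construct a weight that looks constant to polynomials of low degree but vanishes on a Hamming ball. The construction uses the Gilbert–Varshamov argument.

**Lemma A.2.** *For $k\ge100r$ there is a function $\omega_0:\{\pm1\}^k\to[0,2]$ of mean one such that $\hat\omega_0(T)=0$ for $1\le|T|\le2r$, and $\omega_0(e)=0$ whenever at most $k/4$ entries of $e$ equal $-1$.*

*Proof.* Identify $\{\pm1\}^k$ with $\mathbb F_2^k$. Let $d=\lceil0.812k\rceil+1\le0.832k$. By the entropy bound on binomial sums, the ball $H$ of vectors of weight at most $k/4$ has at most $2^{0.812k}\le2^{d-1}$ elements. Likewise, at most $2^{0.142k}$ vectors have weight at most $2r$.

Since $0.832+0.142<1$, a union bound over a random matrix gives $\Lambda\in\mathbb F_2^{d\times k}$ for which every nontrivial combination of rows has weight above $2r$. In particular, $\Lambda e$ is uniform when $e$ is.

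The indicator of $\Lambda e\notin\Lambda H$ therefore has mean at least $\frac12$. It vanishes on $H$, and its Fourier support lies in the row space of $\Lambda$. Dividing it by its mean gives $\omega_0$. ∎

Now let $s=2k$ with $k\ge100r$, and fix $c$. Put
$$\psi_x=\chi\cdot c(x,\cdot),\qquad p_x=\sum_{|T|<r}\hat\psi_x(T)\chi_T.$$
Thus $\chi p_x$ is the part of $c(x,\cdot)$ of degree above $s-r$. Parseval's identity gives $\sum_T\hat\psi_x(T)^2\le1$, so $|p_x|\le\sqrt B$.

**Step 1: a short list of labelings.** This is a Johnson-type argument, as used for XOR codes by Impagliazzo et al. (2006).

Let $u=k-r$. For each $T$ with $|T|<r$, fix a set $W_T$ of $u$ positions in the second half of $[s]$ that avoids $T$. Averaging only over the coordinates in $W_T$, define
$$\Phi_T(x,h)=\mathbb E_{x_{W_T}}\Big[\hat\psi_x(T)\prod_{i\in W_T}h(x_i)\Big],\qquad\Gamma(h)=\sum_{|T|<r}\mathbb E_x\,\Phi_T(x,h)^2.$$
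Let $\theta=0.98^u$, so that $e^{-0.0203k}\le\theta\le e^{-k/50}$. Choose a maximal family $h_1,\dots,h_L$ with $\Gamma(h_l)\ge2\theta$ and $|\langle h_l,h_{l'}\rangle|\le0.98$ for $l\ne l'$.

The Gram matrix of the tensors $h_l^{\otimes u}$ has unit diagonal, and its other entries are at most $\theta$ in absolute value. Its operator norm is therefore at most $1+L\theta$. Each $\Phi_T(x,h_l)$ is the inner product of $h_l^{\otimes u}$ with the function $x_{W_T}\mapsto\hat\psi_x(T)$. Hence
$$2\theta L\le\sum_l\Gamma(h_l)\le(1+L\theta)\sum_T\mathbb E_x\,\hat\psi_x(T)^2\le1+L\theta.$$
So the list $\mathcal L=\{\pm h_1,\dots,\pm h_L\}$ has at most $2/\theta$ members. By maximality, every $h$ with $\Gamma(h)\ge2\theta$ differs from some member on less than a $\frac1{100}$ fraction of $[N]$.

**Step 2: cancelling the high degrees.** Split $x=(x',x'')$ and $y=(y',y'')$ into halves. *Select* the first $h^*\in\mathcal L$, if any, for which $h^*(x')$ and $y'$ differ in at most $k/16$ positions. With $\odot$ the entrywise product, define
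$$\omega(x,y)=\begin{cases}\omega_0\big(y''\odot h^*(x'')\big)&\text{if }h^*\text{ is selected},\\[2pt] 1&\text{if nothing is selected}.\end{cases}$$

For fixed $x$ and $y'$, this function of $y''$ has mean one and no Fourier coefficients of degree $1,\dots,2r$. Averaging over $y''$ first shows that the same holds for $\omega(x,\cdot)$ as a function of $y$. Consequently, $p_x\,\omega(x,\cdot)$ and $p_x$ have the same coefficients of degree below $r$. It follows that
$$\tilde c(x,y)=c(x,y)-\chi(y)\,p_x(y)\,\omega(x,y)$$
has degree at most $s-r$ in $y$. Moreover, $|\tilde c|\le3\sqrt B$.

Apply Lemma A.1 to $\tilde c(x,\cdot)$ for each $x$. The resulting $g$ has absolute value and second moment at most $V$. Its bias on a labeling $h$ is
$$\big|\mathbb E_x[\chi(y)\,p_x(y)\,\omega(x,y)]\big|,\qquad\text{where } y=h(x).\tag{5}$$

**Step 3: the bias.** We split the expectation in (5) according to whether a labeling is selected.

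Suppose that $h^*$ is selected and $\omega\ne0$. Then $h$ and $h^*$ disagree on at most $k/16$ positions of the first half and on more than $k/4$ positions of the second. For a fixed member of $\mathcal L$, the two counts are independent binomial variables with the same mean. By Hoeffding's inequality, the second exceeds the first by $3k/16$ with probability at most $e^{-9k/256}$. A union bound over $\mathcal L$ shows that this case contributes at most
$$2\sqrt B\cdot\frac2\theta\,e^{-9k/256}\le4\sqrt B\,e^{-k/100}.$$

It remains to treat the event $E$ that nothing is selected. If $\Gamma(h)\ge2\theta$, then Step 1 and the Chernoff bound give
$$\mathbb P(E)\le\mathbb P\big(\mathrm{Bin}(k,\tfrac1{100})>\tfrac k{16}\big)\le(0.16e)^{k/16}\le e^{-k/100}.$$
In this case $E$ contributes at most $\sqrt B\,e^{-k/100}$.

If $\Gamma(h)<2\theta$, expand $\chi p_x=\sum_{|T|<r}\hat\psi_x(T)\chi_{[s]\setminus T}$. The event $E$ depends only on the first half, so in the term for $T$ we can average over $x_{W_T}$ first. By Cauchy–Schwarz, $E$ contributes at most
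$$\sum_{|T|<r}\mathbb E_x|\Phi_T(x,h)|\le\sqrt{B\,\Gamma(h)}\le\sqrt{2B}\,e^{-k/100}.$$

In both cases, (5) is at most $6\sqrt B\,e^{-k/100}=\beta$. ∎

#### Part III: Combining the parts

The condition $200r\le s\le m+r$ implies $r\le m$ and $r\le s$. Lemma 4.2 therefore applies to the pair from Lemma 4.3, which proves Theorem 3.1. ∎

### A.2 Proof of Theorem 3.2

By Lemma 4.2, it suffices to show that $(10\cdot2^s,\,2^{-s/2})$ is achievable for $(s,1)$.

Let $b(x)$ be the coefficient of $\chi$ in $c(x,\cdot)$. Since $c\in[0,1]$, we have $|b|\le\frac12$. Lemma A.1 gives an unbiased estimator $g^0$ of $c-b\chi$ with second moment at most $9s$ and $|g^0|\le3s$. It remains to estimate $\langle b,h^{\otimes s}\rangle$.

Let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$, and write
$$t^s=2^{1-s}\mathsf T_s(t)+\sum_{j<s}\alpha_jt^j.$$
The absolute values of the coefficients of $\mathsf T_s$ sum to $\frac12\big((1+\sqrt2)^s+(1-\sqrt2)^s\big)$. Hence $\sum_j|\alpha_j|\le2^{s/2}$.

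Take real weights $\nu(h)$ on the labelings with $\sum_h|\nu(h)|\le1$, and put $\nu_j=\sum_h\nu(h)h^{\otimes j}$. Then $\|\nu_j\|^2=\sum_{h,h'}\nu(h)\nu(h')\langle h,h'\rangle^j$. Since $|\mathsf T_s|\le1$ on $[-1,1]$,
$$\|\nu_s\|^2\le2^{1-s}+\sum_{j<s}|\alpha_j|\,\|\nu_j\|^2.$$

Let $\mathcal B$ be the set of tuples of functions $b_j:[N]^j\to\mathbb R$, for $j<s$, with $\sum_j\|b_j\|^2\le\frac14$. By Cauchy–Schwarz,
$$\langle b,\nu_s\rangle\le\tfrac12\|\nu_s\|\le2^{-(s+1)/2}+\max_{(b_j)\in\mathcal B}\sum_j\sqrt{|\alpha_j|}\,\langle b_j,\nu_j\rangle.$$
Both $\nu$ and $(b_j)$ range over compact convex sets, and the expression is affine in each. By the minimax theorem, a single tuple $(b_j)$ works for all $\nu$. Taking $\nu$ to be plus or minus a point mass gives, for all $h$,
$$\Big|\langle b,h^{\otimes s}\rangle-\sum_j\sqrt{|\alpha_j|}\,\langle b_j,h^{\otimes j}\rangle\Big|\le2^{-(s+1)/2}.$$

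Renumber the positions outside $J$ as $1,\dots,s-1$, and set
$$g^1=\sum_{j<s}\sqrt{|\alpha_j|}\;b_j(x_1,\dots,x_j)\,y_1\cdots y_j.$$
Its mean is the sum in the previous display. Its second moment is at most $\big(\sum_j\sqrt{|\alpha_j|}\,\|b_j\|\big)^2\le2^{s/2}/4$.

Clip $g^1$ to $[-2^s,2^s]$. Since $(|t|-a)_+\le t^2/(4a)$, this changes its mean by at most $2^{-s/2}/16$. The sum of $g^0$ and the clipped $g^1$ therefore has bias at most $2^{-s/2}$. Its absolute value is at most $3s+2^s$, and its second moment is at most $18s+2^{s/2}/2$. Both are at most $10\cdot2^s$. ∎

### A.3 Proof of Corollary 3.3

Take $\pi$ uniform on $\mathcal A$, and let $\rho$ range over the point masses. The excess risk of a minimizer is then at most twice the right side of (4), with $\mathrm{KL}(\rho\|\pi)=\log|\mathcal A|$.

**(a)** For $m<200$ the bound exceeds one once $C\ge e$, so any output will do. Otherwise, let $s$ be the largest even number not exceeding $\min\{m+1,\,200+100\log n\}$. Then $V=O(\log n)$ and $\beta\le6e^{-m/200}+6/\sqrt n$. Also $Vs/n=O(\sqrt{\log n/n})$.

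**(b)** Let $s=2000r+2\lceil200\log(36/\varepsilon)\rceil$, which is at most $m$ for large $C$. Both $B$ and $\binom sr$ are at most $(es/r)^r$. Since $s\ge2000r$, this is at most $e^{s/200}$. Hence $\beta\le6e^{-s/400}\le\varepsilon/6$. For an absolute constant $C_1$,
$$V\le36(es/r)^{2r}\le C_1^r\Big(1+\frac{\log(1/\varepsilon)}{2r}\Big)^{2r}\le\frac{C_1^r}{\varepsilon}.$$
For large $C$, the condition on $n$ makes each of the other two terms of (4) at most $\varepsilon/6$. ∎

### A.4 Proof of Theorem 3.4

In each part, the inputs are uniform on $\mathcal X$, the labels are written in $\mathbb F_2$, and $\mathcal F$ contains all classifiers.

**(a)** Let $d=m+r=m'+1$ and $\mathcal X=\mathbb F_2^d\times\mathbb F_2^K$. A task labels $x=(a,u)$ by $\langle w,a\rangle+\langle v,u\rangle$, where $w$ is uniform. Under $\tau^{\mathrm{unif}}$, the vector $v$ is uniform as well. Under $\tau^\theta$, it equals a fixed $\theta\in\mathbb F_2^K$. The environment is
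$$\tau_\theta=(1-\varepsilon)\tau^{\mathrm{unif}}+\varepsilon\tau^\theta,\qquad\varepsilon=\min\big\{1,\sqrt{2^rK/(8n)}\big\},$$
and we draw $\theta$ uniformly.

*The algorithms.* On a query $(a,u)$, the algorithm $A_\theta$ looks for coefficients with $a=\sum_i\lambda_ia_i$. It prefers coefficients that also satisfy $u=\sum_i\lambda_iu_i$. It predicts
$$\sum_i\lambda_iy_i+\langle\theta,u'\rangle,\qquad u'=u-\sum_i\lambda_iu_i,$$
or $0$ if no coefficients exist. Under each of $\tau^{\mathrm{unif}}$ and $\tau^\theta$, and for any inputs, either this prediction is certainly correct or the label is uniform given the training data. So $A_\theta$ is optimal under both, conditionally on the inputs.

*Reduction to estimating $\theta$.* Let $E$ be the event that $a_1,\dots,a_{m'}$ are linearly independent and that $a$ lies in their span. Then $\mathbb P(E)\ge\frac14$. For an algorithm $A$, let $e_A(\theta)$ be its error under $\tau^\theta$ given $E$. By the optimality of $A_\theta$, the excess risk of $A$ under $\tau_\theta$ is at least $\varepsilon\,e_A(\theta)/4$.

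Given $E$, the training labels are uniform whatever $\theta$ is, and $u'$ is uniform. Predicting the label is equivalent to guessing $\langle\theta,u'\rangle$. Hence $e_A(\theta)+e_A(\theta')\ge\frac12$ for $\theta\ne\theta'$, and at most one value has $e_A<\frac14$. For the algorithm that the meta-learner outputs, call this value $\hat\theta$, choosing it arbitrarily if none exists.

*Information in the training data.* Fix the inputs of one training task. Under $\tau^{\mathrm{unif}}$, its label vector is uniform on a subspace with at most $2^m$ elements. Under $\tau^\theta$, it is uniform on a subset with $2^{\operatorname{rank}(a_1,\dots,a_m)}$ elements.

The $\chi^2$-divergence is therefore at most $2^{m-\operatorname{rank}}-1$. This is the number of nontrivial linear relations among the $a_i$, and its expectation is below $2^{m-d}=2^{-r}$. Mixing multiplies the divergence by $\varepsilon^2$. Thus the KL divergence of all training data under $\tau_\theta$ from that under $\tau^{\mathrm{unif}}$ is at most $n\varepsilon^22^{-r}\le K/8$.

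Write $\mathrm{kl}$ for the binary KL divergence. By data processing, $\mathrm{kl}\big(\mathbb P(\hat\theta=\theta)\,\|\,2^{-K}\big)\le K/8$. Since $\mathrm{kl}(\frac34\|2^{-K})>K/8$ for all $K\ge1$, we obtain $\mathbb P(\hat\theta\ne\theta)\ge\frac14$. The expected excess risk is at least $\varepsilon/64$, which gives the claim.

**(b)** Let $\mathcal X=[m+1]$. For $\sigma\in\mathbb F_2$, let $\tau_\sigma$ be uniform on the labelings whose labels sum to $\sigma$. Any $m$ of the labels are uniform, so the training data has the same law for both values of $\sigma$.

Let $A_\sigma$ be the Bayes-optimal algorithm for $\tau_\sigma$. When the $m$ training inputs and the query are all distinct, $A_\sigma$ makes no error. On this event, any algorithm chosen independently of $\sigma$ has error $\frac12$ on average over $\sigma$. The average excess risk is therefore at least
$$\frac{(m+1)!}{2(m+1)^{m+1}}\ge e^{-(m+1)}.$$

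**(c)** Let $\mathcal X=[4m']$ and $d=\lfloor m'/4\rfloor$. For $m'\ge40m$,
$$\sum_{j<m}\binom{4m'}j\le(4em'/m)^m<2^d.$$
We can therefore greedily choose vectors $a_x\in\mathbb F_2^d$, for $x\in\mathcal X$, of which any $m$ are linearly independent.

For $h\in\mathbb F_2^{\mathcal X}$, let $\tau_h$ label $x$ by $\langle w,a_x\rangle+h(x)$, with $w$ uniform. In a training task, distinct inputs receive independent uniform labels. So the training data is independent of $h$.

Let $A_h$ subtract $h$, extrapolate linearly, and add $h$ back. By exchangeability, the vector of the query lies outside the span of the $m'$ training vectors with probability at most $d/(m'+1)\le\frac14$. In that case the error is $\frac12$. Hence $\mathcal R(A_h)\le\frac18$.

Now draw $h$ uniformly. The meta-learner's output is independent of $h$, so it has error $\frac12$ on inputs that it has not seen. The query is such an input with probability at least $\frac34$. The average risk is at least $\frac38$, and the average excess risk is at least $\frac14$. ∎
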